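# ON A SHORT PROOF OF CONVERGENCE OF A CLASS OF REGULARIZATION METHODS FOR CONSTRAINED QUADRATIC MINIMIZATION

Claude

*Autonomous unpublished manuscript*

**Abstract.** We give a short, self-contained proof of the theorem of Jaćimović, Krnić and Obradović on their class of regularization methods for least-squares problems with a convex constraint and inexact data. Convergence to the normal solution is obtained under weaker conditions on the regularization parameter. For a method of qualification $p_0$ and a power source condition of order $0\le p\le 2p_0-1$, all the rates of the theorem follow from one explicit inequality, without the original remainder terms.

*2010 Mathematics Subject Classification:* Primary 47A52; Secondary 65F22.

*Key words and phrases:* ill-posed problems, convex constraints, regularization, inexact operator.

## 1. Introduction

Let $H$ and $F$ be real Hilbert spaces, $A\in\mathcal L(H,F)$, $f\in F$, and let $U\subseteq H$ be closed and convex. This note concerns the problem

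$$J(u)=\tfrac12\|Au-f\|^2\to\inf,\quad u\in U. \tag{1.1}$$

Its solution set $U_*$ is assumed to be nonempty. The element $u_*\in U_*$ of least norm, called the *normal solution*, satisfies the optimality conditions

$$\langle Au_*-f,A(u_*-u)\rangle\le0\quad(u\in U),\qquad \langle u_*,u_*-u\rangle\le0\quad(u\in U_*). \tag{1.2}$$

The available data are $A_\eta\in\mathcal L(H,F)$ and $f_\delta\in F$, where

$$\|A-A_\eta\|\le\eta,\quad \|f-f_\delta\|\le\delta,\quad \|A_\eta\|^2\le a. \tag{1.3}$$

For $U=H$, regularization by functions of $A_\eta^*A_\eta$ is classical [2, 8]. Tikhonov's method with a convex constraint was studied in [6, 7]. Jaćimović, Krnić and Obradović [4] considered a wider class of constrained methods. Their main result, [4, Theorem 3.1], gives convergence and, under a power source condition, convergence rates. We know of no proof of it other than theirs. That proof rests on five estimates quoted from Vainikko and Veretennikov [8] (see [4, Lemma 3.2]), among them a bound for $|A_\eta|^p-|A|^p$, where $|A|=(A^*A)^{1/2}$.

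The proof below uses none of those estimates. From [4] we keep the first step, which combines two variational inequalities in the energy norm, and the customary use of weak compactness. Convergence then follows from the observation that two weak limits coincide. For the rates, we first majorize the error function of the method by a power of the resolvent, and only afterwards replace $A_\eta$ by $A$. Thus $|A|^p$ is never perturbed. No decomposition of $u_*$ is needed, and the cases $Au_*=f$ and $Au_*\ne f$ are treated together.

The only perturbation bound we use is Lemma 3.1, which is proved in full and is of a known type. Jin and Tautenhahn [5, (2.11) and Section 6] verify such bounds for iterated Tikhonov and asymptotic regularization, and [3, Lemma 1] treats the resolvent powers $1$, $3/2$ and $2$. Passing between two operators through resolvent powers is also familiar in statistical learning; see, e.g., [1]. Our contribution is to show that this one elementary bound suffices for all the methods of [4], whose generating functions need not even be continuous.

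Section 2 describes the source conditions and the methods. Section 3 proves the main theorem, and obtains from the same computation the rates for Tikhonov's method under a projected source condition.

## 2. Source conditions and the class of methods

**2.1. Power and projected source conditions.** As in [4], rates are derived either from the power source condition

$$u_*=|A|^ph_*,\quad h_*\in H, \tag{2.1}$$

or from the projected source condition

$$u_*=\Pi_U(|A|^ph_*),\quad h_*\in H, \tag{2.2}$$

where $\Pi_U$ is the metric projection onto $U$.

**2.2. Constrained regularization.** A method of [4] is generated by Borel functions $g_\alpha:[0,a]\to\mathbb R$, $\alpha>0$, which satisfy, for some constants $\beta,\gamma,p_0>0$ and all $t\in[0,a]$,

$$tg_\alpha(t)\le1,\qquad \frac1{t+\beta\alpha}\le g_\alpha(t)\le\frac1{\beta\alpha}, \tag{2.3}$$

$$t^\nu(1-tg_\alpha(t))\le\gamma\alpha^\nu,\qquad 0\le\nu\le p_0. \tag{2.4}$$

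These are conditions (2.7)–(2.9) of [4], and $p_0$ is the *qualification*. Throughout we write

$$B=A_\eta,\qquad \lambda=\beta\alpha,\qquad s(t)=\frac1\lambda\Big(\frac1{g_\alpha(t)}-t\Big),\qquad S=s(B^*B),$$

$$G=(1/g_\alpha)(B^*B)=B^*B+\lambda S,\qquad \|x\|_G=\|G^{1/2}x\|.$$

We shall repeatedly use the following consequence of the spectral theorem. If $T$ is bounded and self-adjoint, and $\varphi,\psi$ are bounded Borel functions with $|\varphi|\le|\psi|$ on its spectrum, then $\|\varphi(T)x\|\le\|\psi(T)x\|$ for all $x$.

**Lemma 2.1.** *Under (1.3) and (2.3), every $x\in H$ satisfies*

$$\max\{\|Bx\|,\sqrt\lambda\,\|x\|\}\le\|x\|_G, \tag{2.5}$$

$$\|Sx\|\le\|x\|,\qquad \|BSx\|\le\|Bx\|,\qquad \sqrt\lambda\,\|x-Sx\|\le\|Bx\|. \tag{2.6}$$

*Proof.* Condition (2.3) says that $\max\{t,\lambda\}\le1/g_\alpha(t)\le t+\lambda$. Hence $0\le s\le1$ and $\lambda(1-s)^2\le\lambda(1-s)\le t$. Apply the rule above to $T=B^*B$, noting that $\|Bx\|=\|T^{1/2}x\|$. □

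The regularized solution $u_\alpha\in U$ is defined by

$$\langle Gu_\alpha-B^*f_\delta,u-u_\alpha\rangle\ge0,\quad \forall u\in U. \tag{2.7}$$

It exists and is unique, being the minimizer over $U$ of the continuous, strongly convex function $\frac12\|u\|_G^2-\langle f_\delta,Bu\rangle$.

## 3. Convergence and rates of convergence

We begin with the perturbation bound, which is needed only for the rates.

**Lemma 3.1.** *For all $A,B\in\mathcal L(H,F)$, $\lambda>0$ and $q\ge0$,*

$$\big\|(I+A^*A/\lambda)^{-q}-(I+B^*B/\lambda)^{-q}\big\|\le2\sqrt{q/\lambda}\,\|A-B\|.$$

*Proof.* We may assume $q>0$ and, by scaling, $\lambda=1$. Put $D=B-A$, so that $B^*B-A^*A=A^*D+D^*B$. Differentiating $e^{-\sigma A^*A}e^{-(\tau-\sigma)B^*B}$ in $\sigma$ gives Duhamel's formula

$$e^{-\tau A^*A}-e^{-\tau B^*B}=\int_0^\tau e^{-\sigma A^*A}(A^*D+D^*B)e^{-(\tau-\sigma)B^*B}\,d\sigma.$$

The exponentials are contractions, and both $\|e^{-\sigma A^*A}A^*\|$ and $\|Be^{-\sigma B^*B}\|$ are at most $\sup_{t\ge0}\sqrt t\,e^{-\sigma t}\le1/(2\sqrt\sigma)$. Therefore

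$$\|e^{-\tau A^*A}-e^{-\tau B^*B}\|\le\|D\|\int_0^\tau\Big(\frac1{2\sqrt\sigma}+\frac1{2\sqrt{\tau-\sigma}}\Big)d\sigma=2\sqrt\tau\,\|D\|.$$

Integrate this against the probability measure $d\mu=\Gamma(q)^{-1}\tau^{q-1}e^{-\tau}d\tau$ on $(0,\infty)$. The claim follows, because $\int e^{-\tau t}d\mu=(1+t)^{-q}$ and $\int\sqrt\tau\,d\mu\le(\int\tau\,d\mu)^{1/2}=\sqrt q$. □

We now state the main result. Put $\rho=\|Au_*-f\|$.

**Theorem 3.1.** *Assume (1.3) and (2.3).*

(a) *If $\alpha=\alpha(\eta,\delta)$ is chosen so that*

$$\alpha\to0,\qquad \frac{\eta+\delta}{\sqrt\alpha}\to0,\qquad \frac{\rho\eta}{\alpha}\to0\qquad\text{as }\eta,\delta\to0,$$

*then $\|u_\alpha-u_*\|\to0$.*

(b) *If (2.4) holds, and (2.1) holds with $0\le p\le2p_0-1$, then for all $\alpha,\eta,\delta>0$*

$$\begin{aligned}&\max\big\{\|A_\eta(u_\alpha-u_*)\|,\ \sqrt{\beta\alpha}\,\|u_\alpha-u_*\|\big\}\\&\qquad\le K(\beta\alpha)^{\frac{p+1}2}\|h_*\|+\big(1+K\sqrt{2p}\big)\eta\|u_*\|+\delta+\frac{\rho\eta}{\sqrt{\beta\alpha}},\end{aligned} \tag{3.1}$$

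*where $K=2^{(p+1)/2}\max\{1,\gamma\beta^{-(p+1)/2}\}$.*

This contains all of [4, Theorem 3.1]. Convergence is proved there for $\alpha\to0$ with $(\eta+\delta)/\alpha\to0$ if $\rho=0$, and with $\eta^2/\alpha^3+\delta/\alpha\to0$ if $\rho>0$. Either hypothesis implies that of (a). Next, (3.1) gives

$$\|u_\alpha-u_*\|=O\Big(\alpha^{\frac p2}+\frac{\eta+\delta}{\sqrt\alpha}+\frac{\rho\eta}\alpha\Big),\qquad \|A_\eta(u_\alpha-u_*)\|=O\Big(\alpha^{\frac{p+1}2}+\eta+\delta+\frac{\rho\eta}{\sqrt\alpha}\Big).$$

As $\alpha\to0$, these are estimates (3.4), (3.5) of [4] if $\rho=0$, and (3.6), (3.7) of [4] if $\rho>0$. The range of $p$ is the same, and the remainders $o(\eta^{p/(p+2)})$ and $\sqrt\alpha\,o(\eta^{p/(p+2)})$ of [4] are absent.

*Proof.* Let $w=u_*-u_\alpha$. Taking $u=u_*$ in (2.7), we get

$$\begin{aligned}\|w\|_G^2&\le\langle Gu_*-B^*f_\delta,w\rangle=\lambda\langle Su_*,w\rangle+\langle Bu_*-f_\delta,Bw\rangle\\&=\lambda\langle Su_*,w\rangle+\langle(B-A)u_*+f-f_\delta,Bw\rangle\\&\qquad+\langle Au_*-f,(B-A)w\rangle+\langle Au_*-f,Aw\rangle.\end{aligned}$$

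The last term is nonpositive by (1.2). Hence, by (1.3) and (2.5),

$$\|w\|_G^2\le\lambda\langle Su_*,w\rangle+\varepsilon\|w\|_G,\qquad \varepsilon=\eta\|u_*\|+\delta+\rho\eta/\sqrt\lambda. \tag{3.2}$$

(a) By hypothesis $\varepsilon=o(\sqrt\lambda)$. From (3.2) and Lemma 2.1 we have $\|w\|_G\le\sqrt\lambda\,\|u_*\|+\varepsilon=O(\sqrt\lambda)$. Thus $w$ and $Sw$ are bounded, $Bw\to0$, and dividing (3.2) by $\lambda$ gives

$$\|w\|^2\le\langle u_*,Sw\rangle+o(1). \tag{3.3}$$

Take any sequence of data with $\eta,\delta\to0$, and pass to a subsequence along which $w\rightharpoonup z$ and $Sw\rightharpoonup y$ weakly. It suffices to show that $\|w\|\to0$ along this subsequence.

By (2.6), both $\|Aw\|$ and $\|ASw\|$ are at most $\|Bw\|+\eta\|w\|\to0$, so $Az=Ay=0$. For $x=z-y$ we therefore have $\|x-Sx\|\le\|Bx\|/\sqrt\lambda\le\eta\|x\|/\sqrt\lambda\to0$, and

$$\|x\|^2=\lim\langle w-Sw,x\rangle=\lim\langle w,x-Sx\rangle=0.$$

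Hence $y=z$. The point $u_*-z$ lies in $U$, as the weak limit of $u_\alpha$, and so it lies in $U_*$ because $Az=0$. Now (3.3) and (1.2) give $\limsup\|w\|^2\le\langle u_*,z\rangle\le0$.

(b) Put $\nu=(p+1)/2\le p_0$. From $0\le1-tg_\alpha(t)\le1$ and (2.4),

$$(1+t/\lambda)^\nu(1-tg_\alpha(t))\le2^\nu\max\{1,(t/\lambda)^\nu\}(1-tg_\alpha(t))\le K.$$

Since $1/g_\alpha(t)\le\lambda(1+t/\lambda)$, it follows that

$$0\le\lambda s(t)\sqrt{g_\alpha(t)}=\frac{1-tg_\alpha(t)}{\sqrt{g_\alpha(t)}}\le K\sqrt\lambda\,(1+t/\lambda)^{-p/2}.$$

Let $v=|A|^ph_*$. We apply in turn this majorization, Lemma 3.1 with $q=p/2$, and the inequality $t/(1+t/\lambda)\le\lambda$:

$$\begin{aligned}\|\lambda G^{-1/2}Sv\|&\le K\sqrt\lambda\,\|(I+B^*B/\lambda)^{-p/2}v\|\\&\le K\sqrt\lambda\,\|(I+A^*A/\lambda)^{-p/2}|A|^ph_*\|+K\sqrt{2p}\,\eta\|v\|\\&\le K\lambda^{\frac{p+1}2}\|h_*\|+K\sqrt{2p}\,\eta\|v\|.\end{aligned} \tag{3.4}$$

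As $u_*=v$, the Cauchy–Schwarz inequality in (3.2) yields

$$\|w\|_G\le\|\lambda G^{-1/2}Sv\|+\varepsilon. \tag{3.5}$$

Combining (2.5), (3.4) and (3.5), we obtain (3.1). □

The same computation covers Tikhonov's method under the projected source condition, the subject of [4, Theorem 3.2].

**Theorem 3.2.** *Let $g_\alpha(t)=(t+\alpha)^{-1}$, and assume (1.3) and (2.2) with $p>0$. Then, with $C$ independent of $\alpha,\eta,\delta$,*

$$\max\big\{\|A_\eta(u_\alpha-u_*)\|,\ \sqrt\alpha\,\|u_\alpha-u_*\|\big\}\le C\big(\alpha^{\min\{1,(p+1)/2\}}+\eta\big)+\delta+\frac{\rho\eta}{\sqrt\alpha}.$$

*Proof.* Conditions (2.3) and (2.4) hold with $\beta=\gamma=p_0=1$, and $S=I$. If $p>1$, replace $h_*$ by $|A|^{p-1}h_*$ and $p$ by $1$. Then (3.4) applies to $v=|A|^ph_*$. Since $u_*=\Pi_Uv$ and $u_\alpha\in U$, we have $\langle u_*,w\rangle\le\langle v,w\rangle$. So (3.2) again implies (3.5), and we conclude as before. □

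We end with two examples on the form of the statements. Neither is used in the proofs.

**Example 3.1.** The restriction $p\le2p_0-1$, which [4] prints once after each pair of estimates, cannot be dropped even for $\|u_\alpha-u_*\|$. Take Tikhonov's method ($p_0=1$) with exact data, $H=F=\mathbb R\times\ell^2$, and

$$A(x,y)=\big(x,(2^{-k}y_k)_{k\ge1}\big),\quad f=(1,0),\quad U=\Big\{(x,y):x+\sum_kc_ky_k=1\Big\},\quad c_k=\frac{2^{-k}}k.$$

Then $u_*=(1,0)$ satisfies (2.1) for every $p$. By the Lagrange multiplier rule, $u_\alpha=(x,y)$ has

$$y_k=\frac{\alpha}{1+(1+\alpha)M}\cdot\frac{c_k}{4^{-k}+\alpha},\qquad M=\sum_j\frac{c_j^2}{4^{-j}+\alpha}<2.$$

For $\alpha=4^{-k}$ we get $\|u_\alpha-u_*\|\ge y_k\ge\sqrt\alpha/(10k)$, which is not $O(\alpha^{p/2})$ for any $p>1$.

**Example 3.2.** The term $\eta/\sqrt\alpha$ is missing from the printed bound for $\|A_\eta(u_\alpha-u_*)\|$ in [4, Theorem 3.2(ii)], although the proof given there contains it. It cannot be omitted. Let $U=H=F=\mathbb R$, $A=0$, $A_\eta=\eta$, $f_\delta=f=1$ and $\alpha=2\eta^2$. Then $u_*=0$ satisfies (2.2), while $A_\eta(u_\alpha-u_*)=1/3$ for every $\eta>0$.
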